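# Stochastic Adaptive Learning with Partial Foregone Payoff Information: A Sharp Dominance Condition for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logit learners who update the assessments of unchosen strategies at a fraction $\gamma\in[0,1]$ of the usual rate. Funai (2026) proves that sufficiently precise learners converge almost surely to a logit quantal response equilibrium (LQRE) when $\gamma=1$ and the game is dominance solvable in pure strategies. For $\gamma<1$, he obtains convergence only with positive probability. We extend almost sure convergence to every $\gamma$, under a dominance condition which reduces to strict dominance at $\gamma=1$. The result allows mixed dominating strategies and heterogeneous players, gives an explicit precision threshold, and shows that the LQRE is unique. In particular, it suffices that each eliminated strategy loses by more than $(1-\gamma)\gamma^{\gamma/(1-\gamma)}$ times the range of its payoffs. This constant is optimal for every $\gamma<1$: below it, there are dominance solvable games in which identical learners oscillate forever with positive probability. Lastly, learners with common weights and no foregone payoff information converge almost surely, at high precision, in every game with strictly dominant strategies.

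**Keywords:** Stochastic adaptive learning; delta learning; payoff-assessment learning; foregone payoffs; dominance-solvable games; logit quantal response equilibrium

**JEL classification:** C72; D83

## 1 Introduction

A rational player discards a dominated strategy because she compares it with a better one against the same behaviour of her opponents. An adaptive player makes the same comparison if she learns equally from the strategies that she did and did not choose. If she learns less from unchosen strategies, she compares recent experience of one strategy with older experience of another. When her payoffs fall, a dominated strategy may then look attractive again. Her opponents react to her return to it, and the iterated elimination may restart.

Funai (2026) analyses players who do not face this problem. His main result, Proposition 2, assumes full use of foregone payoffs and a game which is dominance solvable in pure strategies. It states that sufficiently precise logit learners converge almost surely to an LQRE near the surviving strategy profile. When foregone payoff information is discounted by a factor $\gamma<1$, his Proposition 7 gives convergence only with positive probability. This leaves open how much of that information is needed for convergence with probability one.

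In this paper, we show that the answer is governed by the quantity

$$\int_0^\infty \min_{s_{-i}}\Big[e^{-\tau}\pi_i(s,s_{-i})-\gamma e^{-\gamma\tau}\pi_i(t,s_{-i})\Big]\,d\tau ,$$

which we call the margin of strategy $s$ over strategy $t$. If the game can be solved by eliminations with positive margins, the process converges almost surely (Proposition 1). At $\gamma=1$ the margin is the ordinary dominance gap, so Funai's main result is a special case. We also allow mixed dominating strategies.

The condition is sharp in the following sense. Take any payoff table in which a strictly dominant strategy has a negative margin over another strategy. We embed the table in a dominance solvable game in which the process fails to converge with positive probability, although all the other players' eliminations have positive margins (Proposition 2). Hence $\gamma=1$ is the only value for which almost sure convergence holds in all dominance solvable games.

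Section 2 sets out the model, and Sections 3 and 4 state these two results. Section 5 gives a further convergence result for games with dominant strategies. Section 6 discusses earlier work and Section 7 concludes. The proofs are in the appendices.

## 2 Model

### 2.1 Base game

Let $\mathcal G=(\mathcal I,S,\pi)$ be a finite normal form game, with $S=\times_iS_i$ and payoffs extended multilinearly to mixed strategies. Put

$$N:=\sum_i(|S_i|-1)\ge1,\qquad R:=\max_i\big(\max_S\pi_i-\min_S\pi_i\big).$$

Fix a player $i$ and a nonempty compact set $P\subset\mathbb R^{S_i}$ of payoff vectors. For $s,t\in S_i$ and $\gamma\in(0,1]$, the *margin* of $s$ over $t$ is

$$J_\gamma(s,t;P):=\int_0^\infty\min_{p\in P}\big(e^{-\tau}p_s-\gamma e^{-\gamma\tau}p_t\big)\,d\tau .$$

For $\gamma=0$ we set $J_0(s,t;P):=\min_Pp_s-\max_Pp_t$. For a mixed strategy $\mu\in\Delta(S_i)$ and $\gamma\in[0,1]$, we use the margin

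$$H_\gamma(\mu,t;P):=\gamma\min_{p\in P}(\mu\cdot p-p_t)+(1-\gamma)\Big(\sum_s\mu_s\min_Pp_s-\max_Pp_t\Big).$$

For a product set $S'\subset S$, let $P_i(S'):=\{\pi_i(\cdot,s_{-i}):s_{-i}\in S'_{-i}\}\subset\mathbb R^{S_i}$.

**Definition.** Let $(\gamma_i)\in[0,1]^{\mathcal I}$ and $k>0$. The game is *$(\gamma_i)$-dominance solvable with margin $k$* if there are product sets $S=S^0\supset S^1\supset\dots\supset S^N=\{s^*\}$ with the following property. Each $S^{l+1}$ is obtained from $S^l$ by removing one strategy $t$ of one player $i$, and either

- $J_{\gamma_i}(s,t;P_i(S^l))\ge k$ for some $s\in S_i$, or
- $H_{\gamma_i}(\mu,t;P_i(S^l))\ge k$ for some $\mu\in\Delta(S_i)$.

Neither margin exceeds the payoff difference at any single $p\in P$. Thus every removed strategy is strictly dominated, and $k\le R$. When all $\gamma_i=1$, the definition holds for some $k>0$ exactly when iterated elimination of strategies strictly dominated by pure or mixed strategies leaves one profile.

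### 2.2 Logit quantal response equilibrium

Given precision parameters $\sigma_i>0$ and a profile $Q=(Q_{i,s})$ of payoff assessments, define

$$x_{i,s}(Q):=\frac{\exp(\sigma_iQ_{i,s})}{\sum_{t\in S_i}\exp(\sigma_iQ_{i,t})},\qquad F_{i,s}(Q):=\pi_i\big(s,x_{-i}(Q)\big).\tag{1}$$

The LQREs are the profiles $x(Q^*)$ with $F(Q^*)=Q^*$. At least one exists by Brouwer's theorem.

### 2.3 Stochastic adaptive learning

Let $\{\mathcal F_n\}$ be a filtration, where $\mathcal F_n$ includes all choices made before period $n$. The assessments $Q_n$ and the weights $\lambda_{n,i}\in[0,1]$ are $\mathcal F_n$-measurable, and $Q_0$ is bounded. Given $\mathcal F_n$, the players draw strategies $s_{n,i}$ independently according to $x_n:=x(Q_n)$. They then update by

$$Q_{n+1,i,s}=Q_{n,i,s}+\lambda_{n,i}\big(\gamma_i+(1-\gamma_i)\mathbf 1\{s_{n,i}=s\}\big)\big(\pi_i(s,s_{n,-i})-Q_{n,i,s}\big).\tag{2}$$

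We assume that, almost surely and for each $i$,

$$\sum_n\lambda_{n,i}=\infty,\qquad\sum_n\lambda_{n,i}^2<\infty.\tag{3}$$

The number $\gamma_i\in[0,1]$ is player $i$'s *discount factor* on foregone payoff information. The case $\gamma_i=1$ includes stochastic fictitious play (Fudenberg and Kreps, 1993). The case $0<\gamma_i<1$ is delta learning (Yechiam and Busemeyer, 2006). The case $\gamma_i=0$ is payoff-assessment learning (Sarin and Vahid, 1999; Cominetti et al., 2010).

## 3 The main result

**Proposition 1.** *Let $\mathcal G$ be $(\gamma_i)$-dominance solvable with margin $k$ and surviving profile $s^*$. Suppose that*

$$\sigma_i\ge\bar\sigma:=\frac4k\ln\frac{4NR}{k}\quad\text{for each }i.$$

*Then the game has a unique LQRE $x^*$, and*

$$\|x^*-s^*\|_\infty\le\max_i\,(|S_i|-1)e^{-\sigma_ik/2}.$$

*Under (1)–(3), $x_n\to x^*$ almost surely, for any initial assessments.*

*Proof.* The proof is in Appendix A. □

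The margin has a simple interpretation. Measure time by the cumulated weights, and suppose that a player almost always chooses $s$. Her assessment of $s$ averages past payoffs with density $e^{-\tau}$, whereas her assessment of $t$ uses the density $\gamma e^{-\gamma\tau}$. Then $J_\gamma$ is the smallest difference between the two assessments that any history can produce.

The main step of the proof shows that a positive $J_\gamma$ remains a lower bound when the choice probabilities, and hence the updating speeds, fluctuate. A separation argument shows that $t$ cannot stay ahead of $s$. Once $s$ is ahead, the pair of assessments approaches a convex set on which the difference is at least $J_\gamma$. Both steps run on the player's own clock, so the weights of different players need not be comparable.

For an easily checked version, define

$$\kappa(\gamma):=\sup_{\tau\ge0}\,(e^{-\gamma\tau}-e^{-\tau}).$$

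Then $\kappa(0)=1$, $\kappa(1)=0$, and $\kappa(\gamma)=(1-\gamma)\gamma^{\gamma/(1-\gamma)}$ in between. For instance, $\kappa(1/2)=1/4$.

**Corollary 1.** *Proposition 1 applies, for some $k>0$, in each of the following cases.*

*(a) The game is dominance solvable in pure strategies, and at each step the removed strategy $t$ and its dominating strategy $s$ satisfy, with $P=P_i(S^l)$,*

$$\min_P(p_s-p_t)>\kappa(\gamma_i)\big(\max_Pp_t-\min_Pp_t\big).$$

*(b) The game is dominance solvable with mixed dominating strategies, every dominance gap is at least $k_0>0$, and $\gamma_i>R/(R+k_0)$ for each $i$.*

*Proof.* For (a), the case $\gamma=0$ is immediate. For $\gamma>0$, write the expression inside the minimum as $e^{-\tau}(p_s-p_t)+(e^{-\tau}-\gamma e^{-\gamma\tau})p_t$. The positive and negative parts of $e^{-\tau}-\gamma e^{-\gamma\tau}$ each have integral $\kappa(\gamma)$. Hence

$$J_\gamma\ge\min_P(p_s-p_t)-\kappa(\gamma)\big(\max_Pp_t-\min_Pp_t\big).$$

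For (b), use $H_\gamma\ge\gamma k_0-(1-\gamma)R$. □

For example, the three-player game in Section 4 of Funai (2026) satisfies (a) whenever $\gamma_1,\gamma_2\ge0.6$, for any $\gamma_3$.

## 4 Failure of convergence with a negative margin

Let $A$ be a finite set and $u:S_1\times A\to\mathbb R$ a payoff table, with columns $P=\{u(\cdot,a):a\in A\}$ and a strictly dominant strategy $s$. We say that a finite game *extends* $u$ if two conditions hold.

- Player 1's payoff is $u(s_1,a)$, where the column $a$ is a function of $s_{-1}$.
- Once player 1 is restricted to $s$, the other players can be reduced to single strategies by eliminations whose margins are positive for all discount factors.

Every extension is dominance solvable. If $J_{\gamma_1}(s,t;P)>0$ for all $t\ne s$, then Proposition 1 applies to every extension. The next result is the converse, apart from the boundary case of a zero margin.

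**Proposition 2.** *Let $\gamma\in[0,1)$, and suppose that $J_\gamma(s,t;P)<0$ for some $t\neq s$. Then there are $\delta>0$ and an extension of $u$, dominance solvable in pure strategies, such that the following holds for every sufficiently large $\sigma$.*

*Let all players have discount factor $\gamma$, precision $\sigma$, and the same deterministic weights satisfying (3). Then, for any initial assessments,*

$$\mathbb P\Big(\limsup_nx_{n,1,s}-\liminf_nx_{n,1,s}\ge\delta\Big)>0 .$$

*Proof.* The proof is in Appendix B. □

In the extension, the opponents' own learning leads them through a history which is worst, or nearly worst, for $s$. Player 1 then returns briefly to a dominated strategy. This sends the opponents back to the beginning of the history.

**Corollary 2.** *For every $\gamma\in[0,1)$, the constant $\kappa(\gamma)$ in Corollary 1(a) cannot be lowered. This is so even for four-player games with two strategies per player and identical learning parameters.*

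*Proof.* Let $A=\{0,1\}$, $u(t,a)=a$ and $u(s,a)=a+k_0$, with $0<k_0<\kappa(\gamma)$. Then $J_\gamma=k_0-\kappa(\gamma)<0$. The extension in Appendix B has four players. In its other eliminations, the removed strategy has a constant payoff on the remaining profiles. □

## 5 Almost sure convergence without foregone payoff information

Proposition 2 does not say that every game with a negative margin fails to converge. For payoff-assessment learning with common weights, one important class of games needs no condition on margins.

**Proposition 3.** *Suppose that each player has a strictly dominant strategy $s_i^*$, that $\gamma_i=0$ for each $i$, and that $\lambda_{n,i}=\lambda_n$ satisfies (3). For each $\varepsilon>0$, if all precision parameters are sufficiently high, then the LQRE $x^*$ is unique, $\|x^*-s^*\|_\infty<\varepsilon$, and $x_n\to x^*$ almost surely.*

*Proof.* The proof is in Appendix C. □

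This covers every prisoner's dilemma. By Proposition 2, dominant strategies cannot be replaced by dominance solvability.

## 6 Brief literature review

The closest work is Funai (2026). We keep his overall plan of iterated elimination followed by a contraction argument in the manner of Tsitsiklis (1994). For partial foregone payoff information, Cominetti et al. (2010) and Funai (2019) prove almost sure convergence at low precision. Funai (2025, 2026) obtains convergence with positive probability at high precision.

Banchio and Mantegazza (2022) identify unequal updating speeds as a reason why dominated strategies persist. In a continuous-time approximation, they exhibit this for $\varepsilon$-greedy Q-learning and show that equal speeds remove the problem. Our results quantify, for the stochastic logit process, how unequal the speeds may be. Leslie and Collins (2005) instead equalise the speeds by dividing each update by the choice probability. Goll et al. (2025) study the unadjusted rule in a prisoner's dilemma by simulation and local stability analysis. They report convergence when continuation values are absent, in line with Proposition 3.

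Elimination results for other rules include Milgrom and Roberts (1991), Beggs (2005), Mertikopoulos and Sandholm (2016) and Wu et al. (2021). Comparing a strategy's score with a mixture of scores, as Lemma 3 does, is standard in this literature. Nisan and Zerah (2026) prove iterated elimination in time average for learners who avoid empirically dominated strategies against every adversary. Our conclusion concerns the choice probabilities themselves and does not assume that property.

The inequality $J_0>0$ is the overwhelming relation of Friedman and Shenker (1997), who used it for asynchronous learning. It is also a strict normal form version of obvious dominance (Li, 2017). The margin $J_\gamma$ connects this relation to strict dominance. Our construction for $\gamma=0$ uses the hot stove effect of Denrell and March (2001). The passage from the mean dynamics to an event of positive probability follows the attainability method in Benaïm (1999).

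## 7 Conclusion and discussion

Almost sure convergence in dominance solvable games does not require full use of foregone payoffs. It holds whenever the dominance gaps are large enough to offset the different ages of the assessments being compared. For a player with a dominant strategy, the signs of the margins $J_\gamma$ determine whether her own payoff table guarantees this.

We have not settled the case $J_\gamma=0$, and we do not claim that the mixed margin $H_\gamma$ is optimal for $0<\gamma<1$. As Proposition 3 shows, particular games with common weights can also converge without positive margins.

## Appendix A Proof of Proposition 1

Fix numbers $\lambda_n\ge0$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Say that a bounded sequence $z_n$ has *drift* $h_n$ if $h_n$ is bounded and $\sum_n(z_{n+1}-z_n-\lambda_nh_n)$ converges. Adding the tail of this series to $z_n$ gives a sequence $\tilde z_n$ with

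$$\tilde z_{n+1}=\tilde z_n+\lambda_nh_n,\qquad\tilde z_n-z_n\to0.\tag{4}$$

**Lemma 1.** *Let the real sequence $z_n$ have drift $h_n$.*

*(i) Let $a<b$ and $c>0$. If $h_n\ge c$ for all large $n$ with $z_n\in[a,b]$, then $\limsup z_n\le a$ or $\liminf z_n\ge b$.*

*(ii) If $h_n\ge\alpha_n(b-z_n)-o(1)$ and $\inf\alpha_n>0$, then $\liminf z_n\ge b$. The symmetric upper bound also holds.*

*Proof.* (i) Suppose $\limsup z_n>a$. Take $a<a'<b'<b$ with $a'<\limsup z_n$. For large $n$, $\tilde z_n$ increases by at least $c\lambda_n$ whenever it lies in $[a',b']$. It exceeds $a'$ at arbitrarily late times, so it exceeds $b'$ at arbitrarily late times. Its steps tend to zero, so $\liminf\tilde z_n\ge b'$. Let $b'\uparrow b$.

(ii) Apply (i) to $[a,b-\varepsilon]$, with $a<\inf z_n$ and $\varepsilon>0$ arbitrary. □

Define the *speed* $w_{i,s}(Q):=\gamma_i+(1-\gamma_i)x_{i,s}(Q)$. By conditional independence, (2) can be written as

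$$Q_{n+1,i,s}=Q_{n,i,s}+\lambda_{n,i}\big[w_{i,s}(Q_n)\big(F_{i,s}(Q_n)-Q_{n,i,s}\big)+M_{n,i,s}\big],\tag{5}$$

where $\mathbb E[M_{n,i,s}\mid\mathcal F_n]=0$. Each update is a convex combination, so $Q_n$ and $M_n$ are bounded. By (3), the conditional variances of the increments of the martingale $\sum_n\lambda_{n,i}M_{n,i,s}$ have a finite sum almost surely. Hence this martingale converges almost surely.

Call a bounded sequence $\{Q_n\}$ *admissible* if each coordinate has drift $w_{i,s}(Q_n)(F_{i,s}(Q_n)-Q_{n,i,s})$ with respect to weights $\lambda_{n,i}$ satisfying (3). Almost every sample path is admissible. So is the constant sequence at any fixed point of $F$.

From now on we fix an admissible sequence, and the argument is deterministic. Since the sequence is bounded, all speeds along it are bounded away from zero.

In the next two lemmas we fix a player and omit her index. We write $p_n=F_i(Q_n)$ and $w_{n,s}=w_{i,s}(Q_n)$, and we assume that $p_n$ lies in a compact convex set $P$ for all large $n$. Lemma 1(ii) gives, for every $s$,

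$$\min_Pp_s\le\liminf Q_{n,s}\le\limsup Q_{n,s}\le\max_Pp_s.\tag{6}$$

**Lemma 2.** *If $J:=J_\gamma(s,t;P)>0$, then $\liminf(Q_{n,s}-Q_{n,t})\ge J$.*

*Proof.* For $\gamma=0$, use (6). Let $\gamma>0$ and define

$$E:=\Big\{\Big(\int_0^\infty e^{-\tau}p_s(\tau)\,d\tau,\ \int_0^\infty\gamma e^{-\gamma\tau}p_t(\tau)\,d\tau\Big):\ p(\cdot)\text{ is a measurable path in }P\Big\}.$$

This set is convex and contains $(p_s,p_t)$ for each $p\in P$. Every $z\in E$ satisfies $z_1-z_2\ge J$.

*Step 1: $D_n:=Q_{n,s}-Q_{n,t}$ is eventually positive or eventually negative.* Its drift is

$$w_{n,s}(p_{n,s}-p_{n,t}-D_n)+(w_{n,s}-w_{n,t})(p_{n,t}-Q_{n,t}).$$

For large $n$ we have $p_{n,s}-p_{n,t}\ge J$. Also $w_{n,s}\ge\gamma$ and $|w_{n,s}-w_{n,t}|\le\sigma|D_n|$. So for some $\rho>0$ the drift is at least $\gamma J/2$ when $|D_n|\le\rho$. The claim follows from Lemma 1(i).

*Step 2: $D_n$ is not eventually negative.* Suppose that it is. Then eventually $r_n:=w_{n,t}/w_{n,s}\in[1,1/\gamma]$. Let $q:=\liminf Q_{n,t}$ and

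$$C_r:=\{(p_s-q,\ r(p_t-q)):p\in P\},\qquad C:=\operatorname{conv}(C_1\cup C_{1/\gamma}).$$

Note that $C_r\subset C$ for all $r\in[1,1/\gamma]$.

We claim that $C$ is disjoint from the cone $\{z:z_1\le0\le z_2\}$. Otherwise there are $p,p'\in P$ and $\alpha\in[0,1]$ with

$$\alpha p_s+(1-\alpha)p'_s\le q\le\theta p_t+(1-\theta)p'_t,\qquad\theta:=\frac{\alpha}{\alpha+\gamma(1-\alpha)}.\tag{7}$$

We have $\alpha\le\theta\le\alpha^\gamma$. For $\alpha>0$, the second inequality is Bernoulli's inequality $\alpha^{-\gamma}\le1+\gamma(1/\alpha-1)$. Consider the points

$$z(\vartheta):=\big(\alpha p_s+(1-\alpha)p'_s,\ \vartheta p_t+(1-\vartheta)p'_t\big).$$

A constant path gives $z(\alpha)\in E$. The path equal to $p'$ before time $\ln(1/\alpha)$ and to $p$ afterwards gives $z(\alpha^\gamma)\in E$. By convexity $z(\theta)\in E$. This contradicts (7), because $J>0$, and the claim follows.

We can therefore strictly separate the compact convex set $C$ from the cone. This gives $f,g\ge0$ and $c>0$ with $fz_1-gz_2\ge c$ on $C$. The sequence $\ell_n:=f(Q_{n,s}-q)-g(Q_{n,t}-q)$ has drift

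$$w_{n,s}\big[f(p_{n,s}-q)-gr_n(p_{n,t}-q)-\ell_n+g(r_n-1)(Q_{n,t}-q)\big].$$

Since $Q_{n,t}\ge q-o(1)$, this is at least $w_{n,s}(c-\ell_n)-o(1)$. Thus $\liminf\ell_n\ge c$. But along a subsequence on which $Q_{n,t}\to q$, the inequality $Q_{n,s}<Q_{n,t}$ gives $\limsup\ell_n\le0$. This is a contradiction.

*Step 3: $z_n:=(Q_{n,s},Q_{n,t})$ approaches $E$.* By Steps 1 and 2, eventually $r_n\in[\gamma,1]$. Let $d$ be the distance to $E$ in the maximum norm; it is convex and 1-Lipschitz. For $p\in P$ and $\eta\in[0,1]$, put

$$T_r(z):=z+\eta\big(p_s-z_1,\ r(p_t-z_2)\big).$$

Since $(p_s,p_t)\in E$, convexity gives $d(T_1z)\le(1-\eta)d(z)$. Next, consider the map

$$z\mapsto\big(e^{-\eta}z_1+(1-e^{-\eta})p_s,\ e^{-\gamma\eta}z_2+(1-e^{-\gamma\eta})p_t\big).$$

It sends $E$ into $E$, as we see by inserting a constant piece of length $\eta$ at the start of a path. It is $e^{-\gamma\eta}$-Lipschitz, and it differs from $T_\gamma$ by $O(\eta^2)$ on bounded sets. For $r\in[\gamma,1]$, $T_rz$ is a convex combination of $T_\gamma z$ and $T_1z$. Therefore

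$$d(T_rz)\le(1-\gamma\eta)d(z)+O(\eta^2),$$

uniformly in $r$, $p$ and bounded $z$.

Take $\eta=\eta_n:=\lambda_nw_{n,s}$ and $p=p_n$. By (4), $\tilde z_{n+1}=T_{r_n}\tilde z_n+o(\eta_n)$. Hence

$$d(\tilde z_{n+1})\le(1-\gamma\eta_n)d(\tilde z_n)+o(\eta_n).$$

As $\sum\eta_n=\infty$, we obtain $d(z_n)\to0$, which proves the lemma. □

**Lemma 3.** *For each $\mu\in\Delta(S_i)$, $\liminf(\sum_s\mu_sQ_{n,s}-Q_{n,t})\ge H_\gamma(\mu,t;P)$.*

*Proof.* Let $m_s=\min_Pp_s$. By (6) and $\gamma\le w_{n,s}\le1$, the drift of $Q_{n,s}$ satisfies

$$w_{n,s}(p_{n,s}-m_s)-w_{n,s}(Q_{n,s}-m_s)\ge\gamma p_{n,s}+(1-\gamma)m_s-Q_{n,s}-o(1).$$

Symmetrically, the drift of $Q_{n,t}$ is at most $\gamma p_{n,t}+(1-\gamma)\max_Pp_t-Q_{n,t}+o(1)$. So $z_n=\sum_s\mu_sQ_{n,s}-Q_{n,t}$ has drift at least $H_\gamma-z_n-o(1)$. Apply Lemma 1(ii). □

Define the convex set

$$W:=\{Q:\ Q_{i,s_i^*}-Q_{i,t}\ge k/2\ \text{ for all }i\text{ and }t\ne s_i^*\}.$$

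**Lemma 4.** *$Q_n\in W$ for all large $n$.*

*Proof.* We show by induction along the elimination that each removed strategy $t$ of a player $i$ eventually satisfies

$$\max_sQ_{n,i,s}-Q_{n,i,t}\ge k/2.\tag{8}$$

Suppose that this holds for the first $l\ge0$ removed strategies. Eventually their total choice probability is at most

$$Ne^{-\bar\sigma k/2}=\frac{k^2}{16NR^2}\le\frac{k}{16R}.$$

Let $t\in S_i$ be the next removed strategy. Let $P$ be the set of points within maximum-norm distance $k/16$ of $\operatorname{conv}P_i(S^l)$. Then $F_i(Q_n)\in P$ eventually. Taking the convex hull changes neither margin, and the enlargement lowers each by at most $k/8$. Lemma 2 or Lemma 3 shows that the left side of (8) has lower limit at least $7k/8$. This completes the induction.

By (8), eventually no removed strategy attains the maximum, so $s_i^*$ does. □

**Lemma 5.** *On $W$, the map $F$ is Lipschitz with constant $2/e$ in the maximum norm.*

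*Proof.* Differentiate at a point of $W$ in a direction $h$ with $\|h\|_\infty\le1$. For $t\ne s_j^*$,

$$|\partial_hx_{j,t}|=\sigma_jx_{j,t}\,|h_{j,t}-x_j\cdot h_j|\le2\sigma_je^{-\sigma_jk/2}\le2\cdot\frac4{ek}\cdot\frac k{4NR}=\frac{2}{eNR}.$$

Here we used $\sigma_je^{-\sigma_jk/4}\le4/(ek)$ and $\sigma_j\ge\bar\sigma$. Moving probability from $s_j^*$ to $t$ changes any expected payoff at a rate of at most $R$. Summing over the $N$ pairs $(j,t)$ gives the result. □

We now complete the proof. By Lemma 4, every fixed point of $F$ lies in $W$. By Lemma 5 there is only one, say $Q^*$. The bound on $\|x^*-s^*\|_\infty$ follows from $Q^*\in W$.

For an admissible sequence, let $b:=\limsup\|Q_n-Q^*\|_\infty<\infty$. Lemmas 4 and 5 give $\|F(Q_n)-Q^*\|_\infty\le2b/e+o(1)$. Applying Lemma 1(ii) to each coordinate gives $b\le2b/e$. Hence $b=0$ and $x_n\to x^*$. □

## Appendix B Proof of Proposition 2

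We may assume $0\le u\le1$. Indeed, shifting player 1's payoffs only shifts her assessments, and rescaling all payoffs only rescales the assessments and $\sigma$. Let $k_0>0$ be the smallest payoff advantage of $s$ over another strategy.

### B.1 The game

We first choose columns $a_0,\dots,a_m$ and durations $d_1,\dots,d_m>0$, with $m\ge1$. Write $L_0=0$, $L_j=d_1+\dots+d_j$ and $L=L_m$, and let $a(\tau)=a_j$ on $[L_{j-1},L_j)$. We require that the solution of

$$\hat Q_s'=u(s,a(\tau))-\hat Q_s,\qquad\hat Q_t'=\gamma\big(u(t,a(\tau))-\hat Q_t\big),\qquad\hat Q_r(0)=u(r,a_0)\quad(r=s,t)\tag{9}$$

satisfies $4c:=\hat Q_t(L)-\hat Q_s(L)>0$.

If $\gamma=0$, take $m=1$, let $a_0$ maximise $u(t,\cdot)$, let $a_1$ minimise $u(s,\cdot)$, and take $L$ large.

If $\gamma>0$, the minimisation in $J_\gamma$ is over finitely many affine functions of the monotone parameter $\gamma e^{(1-\gamma)\tau}$. It therefore has a piecewise constant minimiser $\bar a(\tau)$ with finitely many pieces. There are at least two pieces, since otherwise $J_\gamma\ge k_0$. Let $L$ be the last breakpoint and $a_0$ the final value of $\bar a$, and set $a(\tau)=\bar a(L-\tau)$ away from the breakpoints. Then $4c=-J_\gamma>0$.

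The players are $1,\dots,m+3$. Each player $j\ge2$ has the strategies *on* and *off*. Player 1 is said to be on when she does not choose $s$. Her column is $a_j$ if player $4+j$ is the first of the players $4,\dots,m+3$ who is on. It is $a_m$ if all of them are off. For $j\ge2$, let

$$\pi_j(\text{on})=0,\qquad\pi_j(\text{off})=1-b_j\mathbf 1\{\text{player }j-1\text{ is on}\}.$$

There is one exception: when $\gamma=0$, we set $\pi_4(\text{on})=-B\,\mathbf 1\{\text{player 3 is on}\}$. The constants are

$$\epsilon=\frac{e^{-L}}4,\quad T=\frac9\epsilon+4,\quad b_2=\frac{12e^{L+T}}c,\quad b_3=1+\epsilon,\quad b_{4+j}=e^{\gamma d_j}\ \ (1\le j<m).$$

We choose $b_4$ and $B$ below. Once player 1 is restricted to $s$, players $2,3,\dots$ in turn receive 1 from off and 0 from on. So the game extends $u$ and is dominance solvable in pure strategies.

### B.2 The mean dynamics

We study

$$\dot Q_{i,r}=w_{i,r}(Q)\big(F_{i,r}(Q)-Q_{i,r}\big)\tag{10}$$

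on the forward invariant box $\mathcal B$ in which each assessment lies between the smallest and largest payoffs of its strategy. We call $F_{i,r}(Q)$ the *target* of the assessment. If the target stays in an interval and the speed is at least $\underline w$, then the distance to that interval shrinks at least as fast as $e^{-\underline w\tau}$. Unless stated otherwise, $o(1)$ refers to $\sigma\to\infty$ and is uniform over solutions.

Let $y_j$ be the probability that player $j$ is on. For $j\ge2$, let $q_j$ be her assessment of off. Except for player 4 when $\gamma=0$, the assessment of on is zero in $\mathcal B$. The speed of $q_j$ is then $w(q_j)$, where $w(q)=\gamma+(1-\gamma)/(1+e^{-\sigma q})$. Put $v_j:=\int_0^{q_j}dz/w(z)$. Then

$$\dot v_j=1-b_jy_{j-1}-q_j,\qquad v_j\le q_j+1\le2.\tag{11}$$

The first inequality holds because $w\le1$ everywhere and $w\ge1/2$ on $[0,1]$. Moreover,

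$$v_j\le-1\quad\Longrightarrow\quad y_j=1-o(1).\tag{12}$$

Indeed, in that case $1\le|q_j|(1+e^{\sigma|q_j|})$, which forces $\sigma q_j\to-\infty$.

The next lemma concerns only player 1 and the players $j\ge5$. It treats $y_4$ as an arbitrary continuous input with values in $[0,1]$, so it does not depend on $b_4$ or $B$.

**Lemma 6.** *The following holds for all sufficiently small $\beta>0$ and sufficiently large $\sigma$. Suppose that, at time $0$,*

$$|Q_{1,r}-u(r,a_0)|\le2\beta\ \ (r\in S_1),\qquad q_j\le1-b_j+2\beta b_j\ \ (j\ge5).\tag{13}$$

*If $\int_0^Ly_4\le\beta$, then $\int_0^Ly_1\ge c/4$.*

*Proof.* It suffices to prove the conclusion eventually along any sequence of instances with $\beta\to0$ and $\sigma\to\infty$. In this proof, $o(1)$ refers to such a sequence.

We claim that $y_{4+j}\to\mathbf 1_{[0,L_j)}$ in $L^1[0,L]$ for $0\le j<m$. The case $j=0$ is assumed. If $j\ge1$, then $\gamma>0$, and $q_{4+j}=\max(v_{4+j},\gamma v_{4+j})+o(1)$ uniformly. By (11), the induction hypothesis and Gronwall's inequality, $v_{4+j}$ converges uniformly to the solution of

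$$\dot v=1-b_{4+j}\mathbf 1_{[0,L_{j-1})}-\max(v,\gamma v),\qquad v(0)=(1-b_{4+j})/\gamma .$$

This solution is constant until $L_{j-1}$. It first reaches zero at $L_{j-1}+\gamma^{-1}\ln b_{4+j}=L_j$, and is positive afterwards. The claim follows.

Consequently, the targets of player 1 converge in $L^1$ to $u(\cdot,a(\tau))$. The speeds of $s$ and $t$ differ from $1$ and $\gamma$, respectively, by at most $y_1$. Comparison with (9) gives

$$|Q_{1,r}(L)-\hat Q_r(L)|\le\int_0^Ly_1+o(1),\qquad r=s,t.$$

If $\int_0^Ly_1<c/4$, then eventually $Q_{1,t}-Q_{1,s}\ge2c$ at time $L$. This difference is negative at time 0 and changes at a rate of at most 2. It is therefore positive on an interval of length $c$, on which $y_1\ge1/2$. This contradicts $\int_0^Ly_1<c/4$. □

Fix such a $\beta$, with $\beta\le k_0/8$ and $1-b_j+2\beta b_j<0$ for all $j\ge5$. Put

$$C:=m\ln(1/\beta)+\ln(4b_2)+\ln(4b_3).$$

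We now complete the game and define a function $G$ of player 4's assessments.

- If $\gamma>0$, let $\underline w=\gamma$, $b_4=4e^{C/\gamma}/\gamma$ and $G=1-q_4-2e^{C/\gamma}$.
- If $\gamma=0$, let $\underline w=e^{-\sigma b_2}/|S_1|$, $B=8(b_2+2)$, $b_4=B/\beta$ and $G=\Psi-e^{\sigma B/4}$, where
$$X=e^{-\sigma q_4},\qquad Y=e^{-\sigma Q_{4,\rm on}},\qquad\Psi=X-Y/\beta .$$

In both cases, $\underline w$ is a lower bound on $\mathcal B$ for the speeds of all players other than player 4. Let $\mathcal K:=\{Q\in\mathcal B:G(Q)\ge0\}$ and $\delta:=c/(12L)$.

**Lemma 7.** *For large $\sigma$, every solution of (10) starting in $\mathcal K$ visits $\{y_1<\delta\}$ and $\{y_1>2\delta\}$. Afterwards, at a time greater than 1, it visits $\{G>0\}$.*

*Proof.* Let $\tau_0$ be the first time at which $y_4\le1-\beta$.

*Step 1: player 4 stays on for a long time.* Let $\gamma>0$. The nonnegative quantity $1-q_4$ decays at an exponential rate of at most 1. So $q_4\le-1$ until time $C/\gamma$, and $\tau_0\ge C/\underline w$.

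Let $\gamma=0$ and $Z=X^{-1}+Y^{-1}$. When we differentiate $\Psi$, the terms containing $y_3$ cancel:

$$\dot\Psi=\frac\sigma Z\big(q_4-1-Q_{4,\rm on}/\beta\big).\tag{14}$$

If $\dot\Psi<0$, then $q_4-1<Q_{4,\rm on}/\beta\le2Q_{4,\rm on}$, and so

$$Y^2<e^\sigma X=e^\sigma(\Psi+Y/\beta).$$

This has two consequences. First, $\dot\Psi<0$ implies $\Psi>-e^\sigma/\beta^2$. Hence

$$\Psi\ge-e^\sigma/\beta^2\quad\text{at all times}.\tag{15}$$

Second, if $\dot\Psi<0$ and $\Psi\le e^{\sigma B/4}$, then $Y\le e^\sigma/\beta+e^{\sigma(B/8+1/2)}$. The bracket in (14) is at least $-B/\beta$, and $1/Z\le Y$. So in this case $\dot\Psi\ge-e^{\sigma(B/8+1)}$ for large $\sigma$.

It follows that $\Psi>0$ before time $e^{\sigma(B/8-1)}=e^{\sigma(b_2+1)}$. Now $\Psi>0$ implies $(1-y_4)/y_4=Y/X<\beta$. Thus $\tau_0\ge C/\underline w+\sigma$ for large $\sigma$.

*Step 2: the other players settle.* Before $\tau_0$, player 1's targets are within $\beta$ of $u(\cdot,a_0)$. After time $\ln(1/\beta)/\underline w$, her part of (13) holds, and so $y_1=o(1)$. The target of $q_2$ is then at least $3/4$. After a further time $\ln(4b_2)/\underline w$ we have $q_2\ge1/2$, and so $y_2=o(1)$. In the same way, $q_3\ge1/2$ after a further time $\ln(4b_3)/\underline w$.

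For $j\ge5$, once $y_{j-1}\ge1-\beta$ has held for a time $\ln(1/\beta)/\underline w$, player $j$'s part of (13) holds, and so $y_j\ge1-\beta$. Therefore, from time $C/\underline w$ until $\tau_0$, we have (13), $y_1=o(1)$ and $q_3\ge1/2$.

It follows that $\tau_0<\infty$. Otherwise the target of $q_4$ would remain $1-o(1)$ forever. Speeds are bounded away from zero on $\mathcal B$, so eventually $q_4>0\ge Q_{4,\rm on}$ and $y_4<1/2$, a contradiction.

*Step 3: player 4 switches off quickly.* The nonnegative quantity $q_3+\epsilon$ decays at an exponential rate of at most 1. Hence, on $[\tau_0,\tau_0+L]$, we have $q_3\ge e^{-L}/2-\epsilon=\epsilon$ and $y_3=o(1)$.

On the same interval, $Q_{4,\rm on}=o(1)$. This needs proof only for $\gamma=0$. In that case its target is $o(1)$ from time $C/\underline w$ until $\tau_0+L$. Its speed is at least $1/2$ on $[C/\underline w,\tau_0]$, an interval of length at least $\sigma$. These two facts give the claim.

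Let $D=q_4-Q_{4,\rm on}$, so that $D(\tau_0)=\sigma^{-1}\ln(\beta/(1-\beta))=o(1)$. Whenever $D(\tau_0)\le D\le1/2$ on $[\tau_0,\tau_0+L]$, the speed of $q_4$ is at least $\beta$, and

$$\dot D\ge\beta/2-o(1)\ge\beta/3 .$$

Thus $D(\tau_0+\tau)\ge\min\{1/2,\ \beta\tau/3-o(1)\}$ for $\tau\le L$, and $\int_{\tau_0}^{\tau_0+L}y_4=o(1)$. Lemma 6 gives

$$\int_{\tau_0}^{\tau_0+L}y_1\ge c/4.\tag{16}$$

So $y_1(\tau_0)<\delta$, and $y_1\ge3\delta$ somewhere in $[\tau_0,\tau_0+L]$.

*Step 4: players 2 and 3 switch on.* Let $\tau_1=\tau_0+L+T$. By (11), $\dot v_2\le2-v_2-b_2y_1$. Together with (16), this gives

$$v_2\le2-b_2e^{-(L+T)}c/4=-1\quad\text{on }[\tau_1-T,\tau_1].$$

By (12), $y_2=1-o(1)$ there. On this interval, (11) then gives $\dot v_3\le-\epsilon/3$ whenever $q_3\ge-\epsilon/2$. Within time $9/\epsilon$, the solution therefore reaches the set where $v_3\le-1$ or $q_3\le-\epsilon/2$. It stays in this set until $\tau_1$. Hence $y_3\ge3/4$ on $[\tau_1-4,\tau_1]$.

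*Step 5: $G$ becomes positive.* If $\gamma>0$, then on $[\tau_1-4,\tau_1]$,

$$\frac d{d\tau}(1-q_4)\ge\frac34\gamma b_4-(1-q_4).$$

So $1-q_4(\tau_1)\ge3e^{C/\gamma}(1-e^{-4})>2e^{C/\gamma}$, as required.

If $\gamma=0$, both targets of player 4 are at most $-3B/4$ on this interval. The larger of her two assessments has speed at least $1/2$. On $[\tau_1-1,\tau_1]$, both assessments are therefore at most $-3B/4+Be^{-3/2}<-B/2$.

Suppose that $G\le0$ throughout $[\tau_1-1,\tau_1]$. Then $X\le(1+1/\beta)Y$, so $q_4\ge Q_{4,\rm on}-o(1)$. The bracket in (14) is then at least $B/2-2\ge1$, and so $\dot\Psi\ge\frac\sigma2e^{\sigma B/2}$. With (15), this gives $\Psi(\tau_1)>e^{\sigma B/4}$ for large $\sigma$, a contradiction. □

### B.3 The stochastic process

Fix a large $\sigma$. Let

$$\mathcal K_\rho:=\{Q:\operatorname{dist}_\infty(Q,\mathcal B)\le\rho,\ G(Q)\ge0\}.$$

These compact sets decrease to $\mathcal K$ as $\rho\downarrow0$. The three sets in Lemma 7 are open. By continuous dependence and compactness, there are $\rho,\zeta>0$ and $T^*<\infty$ such that every solution from $\mathcal K_\rho$ makes the three visits by time $T^*$, each at a point whose $\zeta$-neighbourhood lies in the set visited.

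Regard period $n$ as lasting $\lambda_n$ units of time. Suppose that

$$\sup_{n\ge n_0}\lambda_n\le\eta,\qquad\sup_{n\ge n_0}\Big\|\sum_{l=n_0}^n\lambda_lM_l\Big\|_\infty\le\eta.\tag{17}$$

The vector field in (10) is smooth and the process is bounded. By (5) and Gronwall's inequality, the process from any period $n\ge n_0$ stays within $C'\eta$ of the solution starting at $Q_n$ for $T^*$ units of time. The constant $C'$ does not depend on $n$ or $n_0$. Fix $\eta<\min\{1/2,\zeta/C'\}$.

Rule (2) never increases the distance to $\mathcal B$. Hence, if (17) holds and $Q_{n_0}\in\mathcal K_\rho$, the process visits $\{y_1<\delta\}$ and $\{y_1>2\delta\}$, and returns to $\mathcal K_\rho$ in a later period. By induction it does so infinitely often. By Doob's inequality and (3), the probability of (17) given $\mathcal F_{n_0}$ is at least $1/2$ for all large $n_0$.

It remains to reach $\mathcal K_\rho$ at a late period with positive probability. Consider the following finite history. First, every strategy of every player is used during a block of periods with large total weight. This brings $Q_n$ within $\rho$ of $\mathcal B$. Next, player 3 stays on while player 4 uses each of her strategies during such a block. Player 4's assessments then approach her payoffs against on, at which $G>0$.

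Since $\sum\lambda_n=\infty$, such histories exist and can be arbitrarily long. Each has positive probability under the logit rule. This proves the proposition. □

## Appendix C Proof of Proposition 3

The LQREs do not depend on the discount factors, so uniqueness and closeness follow from Proposition 1 with all $\gamma_i=1$.

For convergence, we use the following form of Kushner and Clark (1978, Theorem 2.3.1). Let $z_{n+1}=z_n+\lambda_n(h(z_n)+M_n)$ be bounded, with $h$ locally Lipschitz, $\lambda_n\ge0$, $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\sum\lambda_nM_n$ convergent. If $z^*$ is a globally asymptotically stable rest point of $\dot z=h(z)$, then $z_n\to z^*$.

By (5), it suffices to show that the fixed point $Q^*$ is globally asymptotically stable for (10), where now $w=x$. Normalise payoffs to $[0,1]$, and let $k\le1$ be the smallest dominance gap. Every solution eventually has all its coordinates in $[-1,2]$, and we consider only such times. Put

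$$C_0:=20N/k+|\mathcal I|(2+40N/k),\qquad T:=1+8C_0/k .$$

A *window* is a time interval of length $T$. All precision parameters are taken large in terms of $k$, $N$ and $T$.

*Step 1: dominated strategies are used for a bounded time in each window.* Fix $i$ and $t\ne s:=s_i^*$, and omit the index $i$. Let $D=Q_s-Q_t$, $\Delta=F_s-F_t\ge k$ and $V=e^{-\sigma Q_t}-e^{-\sigma Q_s}$. Then

$$\dot V=\frac{\sigma(\Delta-D)}{\sum_re^{\sigma Q_r}} .$$

If $D\ge k/2$, then $V\ge e^{-3\sigma}$. So $V$ increases at a rate bounded away from zero while $V<e^{-3\sigma}$, and eventually $V\ge e^{-3\sigma}$. From then on $D>0$, and $U:=-\sigma^{-1}\ln V$ satisfies

$$U=Q_t-\frac{\ln(1-e^{-\sigma D})}{\sigma}\in[Q_t,3],\qquad\dot U=-\frac{x_t(\Delta-D)}{1-e^{-\sigma D}} .$$

The derivative can be positive only if $D>k$. We obtain

$$\dot U\le6e^{-\sigma k}\ \text{ always},\qquad\dot U\le-kx_t/4\ \text{ if }D\le3k/4.\tag{18}$$

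If $D>3k/4$, then $x_t\le e^{-3\sigma k/4}$. So in all cases $\dot U\le-kx_t/4+7e^{-3\sigma k/4}$. Since $U\in[-1,3]$, integration gives $\int x_t\le20/k$ over each late window.

*Step 2: each window contains good times.* Let

$$y=\sum_i\sum_{t\ne s_i^*}x_{i,t},\qquad\xi_i=|Q_{i,s_i^*}-\pi_i(s^*)|\le2 .$$

By (10), $\dot\xi_i\le-\xi_i+2y$ almost everywhere. Step 1 then gives $\int(y+\sum_i\xi_i)\le C_0$ over each late window. Call a time *good* if $y+\sum_i\xi_i\le k/8$. By the choice of $T$, the good times in each late window have measure at least 1.

*Step 3: the assessments of dominated strategies fall.* Return to the fixed $i$ and $t$, and let $\theta=\pi_i(s^*)-k/2$. At a good time with $U\ge\theta$, we have $D\le3k/4$. Otherwise,

$$U<\pi_i(s^*)+k/8-3k/4+\sigma^{-1}\ln2<\theta .$$

At such a time, therefore, $x_t=x_se^{-\sigma D}\ge\frac12e^{-3\sigma k/4}$.

By (18), if $U\ge\theta$ throughout a window, then $U$ falls over that window by at least

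$$\frac k8e^{-3\sigma k/4}-6Te^{-\sigma k}>0 .$$

In any other window, $U$ ends below $\theta+6Te^{-\sigma k}$. Hence, at all late times,

$$Q_t\le U\le\theta+12Te^{-\sigma k}\le\pi_i(s^*)-3k/8 .$$

*Step 4: convergence.* At a late good time, the solution lies in

$$W':=\{Q:\ Q_{i,s_i^*}\ge\pi_i(s^*)-k/8,\ \ Q_{i,t}\le\pi_i(s^*)-3k/8\ \text{ for all }i\text{ and }t\ne s_i^*\}.$$

On $W'$, each dominant strategy leads by at least $k/4$. For large precision parameters, $F$ therefore maps $W'$ into its interior, so $W'$ is forward invariant. The calculation in Lemma 5, with $k/4$ in place of $k/2$, shows that $F$ is a contraction on $W'$. Thus $Q^*$ lies in the interior of $W'$.

Speeds are bounded away from zero on bounded sets. Applying (10) to a coordinate which attains $\|Q-Q^*\|_\infty$ shows that this norm decreases exponentially along every solution in $W'$. Hence $Q^*$ is stable and attracts every solution. □
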